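\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}

\begin{document}

\title{An Inner Product Proof of the Kronecker Square Inequality
for Diffusion Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diffusion adaptation lets a network reconstruct a sparse signal although
no node stores the whole measurement matrix. Its convergence analysis by
He, Wang, Wang and Chen rests on the inequality
$\rho(B_1\otimes B_1)\le\rho(\sum_k B_k\otimes B_k)$ for arbitrary real
square matrices. Earlier proofs pass through a random linear system, the
positive semidefinite cone, or an auxiliary formula for the spectral
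radius. In this paper the two matrices are compared directly. Any two
Kronecker squares have a nonnegative Frobenius inner product. Hence each
power of the sum has at least the norm of the same power of one summand,
and taking roots finishes the proof. Short proofs of the resulting
stability condition and step size range are also given.
\end{abstract}

\section{Introduction}

Compressive sensing (CS) recovers a sparse vector $x\in\mathbb{R}^N$ from
$M<N$ noisy linear measurements $y=\Theta x+v$ \cite{Donoho}. One way to do
so is to feed the rows of $\Theta$ to a sparse adaptive filter, as in the
$l_0$-LMS algorithm \cite{Jin}. In \cite{He}, He, Wang, Wang and Chen
combined this approach with sparse diffusion adaptation \cite{DiLorenzo},
so that the rows can be spread over a network.

Their analysis of the resulting algorithm, D$l_0$-LMS, allows large step
sizes. Its main theorem \cite[Theorem~1]{He} states that real square
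matrices of a common size satisfy
\begin{equation}\label{main}
\rho(B_1\otimes B_1)\le\rho\Big(\sum_{k=1}^{t}B_k\otimes B_k\Big),
\end{equation}
where $\rho$ is the spectral radius. This inequality makes a separate
condition for mean stability unnecessary. It also limits the gain in step
size that a network can provide.

The inequality has several proofs. In \cite{He}, following Liu \cite{Liu},
it is obtained from the moments of a recursion with Gaussian coefficients.
It also follows from the bounds of Blondel and Nesterov on the joint
spectral radius \cite{BN}, which use the positive semidefinite cone.
Monotonicity on that cone remains the usual justification; a recent
instance is \cite[Appendix~E.3]{Sharma}. In \cite{Lototsky}, related bounds
are derived from the covariances of bilinear systems.

The work closest to ours is that of Pascoe \cite[Section~3]{Pascoe}. There
the powers of the sum in Eq.~\eqref{main} are expanded into Kronecker
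squares, that is, matrices of the form $X\otimes X$, and Gelfand's formula
is applied with the Frobenius norm. We use both of these ideas. Between the
two steps, Pascoe rearranges each power into a positive semidefinite
matrix, factors it, and compares two of its norms.

In this paper we replace that middle part by the identity
\begin{equation}\label{key}
\ip{X\otimes X}{Y\otimes Y}=\ip{X}{Y}^2\ge0
\end{equation}
for the Frobenius inner product. It shows that adding Kronecker squares to
a Kronecker square cannot decrease its norm. The identity is standard, and
is familiar from polynomial kernels and from proofs of the Welch bound. Our
contribution is the observation that it proves Eq.~\eqref{main} with no
auxiliary construction.

We also derive the other results of \cite{He} on random measurement
matrices, without using any of its lemmas. Its Proposition~1, on a fixed
measurement matrix, is unrelated to Eq.~\eqref{main} and is not treated
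here.

Section~II recalls the diffusion model. Section~III states the main theorem
and its consequences, Section~IV compares the proof with earlier ones, and
Section~V concludes. The proofs are in the appendices. Appendix~A contains
the whole proof of the main theorem and can be read on its own.

\section{Diffusion Adaptation Framework}

Consider a network of $P$ nodes. At time $i$, node $l$ holds an estimate
$w_l(i)$, a regressor $u_l(i)\in\mathbb{R}^N$ and a measurement
$u_l(i)^Tx+v_l(i)$. The nodes share data with weights $S=(\alpha_{l,k})$.
They average their estimates before and after adaptation with weights $A_1$
and $A_2$. These $P\times P$ matrices are nonnegative and satisfy
$S\mathbf{1}=A_1^T\mathbf{1}=A_2^T\mathbf{1}=\mathbf{1}$. For step sizes
$\mu_k$, put
\[
D=\diag\{\mu_k\}_{k=1}^P,\quad
T_l=\diag\{\alpha_{l,k}\}_{k=1}^P,\quad
G=\sum_{l=1}^P T_l .
\]
The error $\tilde w(i)=\col\{x-w_k(i)\}_{k=1}^P$ of D$l_0$-LMS starts from
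a fixed vector and evolves as \cite[Eq.~(22)]{He}
\begin{equation}\label{rec}
\tilde w(i+1)=R(i)\tilde w(i)-f(i),
\end{equation}
where
\begin{align*}
R(i)={}&(A_1A_2)^T\otimes I_N\\
&-\sum_{l=1}^P(A_1T_lDA_2)^T\otimes u_l(i)u_l(i)^T,\\
f(i)={}&(A_2^TDS^T\otimes I_N)\col\{v_l(i)u_l(i)\}_{l=1}^P\\
&+\xi\,(A_2^TD\otimes I_N)\,z_\delta(w(i)).
\end{align*}
Here $\xi$ is the regularization parameter. The entries of the zero
attraction term $z_\delta$ lie in $[-\delta,\delta]$.

We state the statistical assumptions in the form that the moment
calculation of \cite{He} requires.

\noindent\textbf{A1}. For each $i$, the vectors $u_1(i),\dots,u_P(i)$ are
independent with distribution $\mathcal{N}(0,I_N/M)$, and they are jointly
independent of $\tilde w(i)$.

\noindent\textbf{A2}. The noise samples have a common distribution with
finite variance and are independent of the regressors.

\section{Convergence Analysis}

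\subsection{Mean and mean-square matrices}

Define
\begin{align*}
C_0&=A_1\Big(I-\frac1M GD\Big)A_2,\\
C_l&=\frac{\sqrt{N+1}}{M}A_1T_lDA_2,\qquad l=1,\dots,P.
\end{align*}
The mean and mean-square matrices of \cite{He} are
\[
Q=(C_0\otimes I_N)^T,\quad
\cF=\sum_{k=0}^P(C_k\otimes I_N)\otimes(C_k\otimes I_N).
\]
Thus $\cF$ is a sum of Kronecker squares, the first of which is
$Q^T\otimes Q^T$. The main theorem compares such a sum with one of its
terms.

\begin{theorem}[{\cite[Theorem~1]{He}}]\label{T1}
For all $t,d\ge1$ and all $B_1,\dots,B_t\in\mathbb{R}^{d\times d}$,
\[
\rho(B_1\otimes B_1)\le\rho\Big(\sum_{k=1}^{t}B_k\otimes B_k\Big).
\]
\end{theorem}
\noindent\emph{Proof:} Given in Appendix~A.

\textbf{Remark 1}: The same proof works when $B_1\otimes B_1$ is replaced
by any partial sum. It also works for complex matrices if $B_k\otimes B_k$
is replaced by $\overline{B_k}\otimes B_k$. The inner product in
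Eq.~\eqref{key} then equals $|\ip{X}{Y}|^2$.

\subsection{Sufficient condition for stability}

The matrix $\cF$ has order $P^2N^2$. The next theorem allows us to use
instead the matrix of order $P^2$
\begin{equation}\label{F}
F=\sum_{k=0}^P C_k\otimes C_k .
\end{equation}

\begin{theorem}[{\cite[Theorem~2]{He}}]\label{T2}
For all $B_1,\dots,B_t\in\mathbb{R}^{d\times d}$ and $N\ge1$,
\[
\rho\Big(\sum_{k=1}^t(B_k\otimes I_N)\otimes(B_k\otimes I_N)\Big)
=\rho\Big(\sum_{k=1}^tB_k\otimes B_k\Big).
\]
\end{theorem}
\noindent\emph{Proof:} Given in Appendix~B.

Theorems~\ref{T1} and~\ref{T2} give
\begin{equation}\label{QF}
\rho(Q)^2=\rho(Q^T\otimes Q^T)\le\rho(\cF)=\rho(F),
\end{equation}
so a single condition controls both moments.

\begin{corollary}\label{C1}
If $\rho(F)<1$, then $\rho(Q)<1$ and $\rho(\cF)<1$. Under A1 and A2, the
algorithm is then stable in the mean and in the mean square for every
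$\xi$, in the sense that $E[\tilde w(i)]$ and $E\|\tilde w(i)\|^2$ are
bounded in $i$.
\end{corollary}
\noindent\emph{Proof:} Given in Appendix~C.

\subsection{Step size range under common parameter settings}

Now let $A_1=I$ and $D=\mu I$ with $\mu>0$. Let $S$ be doubly stochastic,
so that $G=I$. With $a=(1-\mu/M)^2$ and $b=(N+1)\mu^2/M^2$,
Eq.~\eqref{F} becomes
\begin{equation}\label{Fs}
F=\Big[aI+b\sum_{l=1}^P T_l\otimes T_l\Big](A_2\otimes A_2).
\end{equation}
A lower bound on $\rho(F)$ comes from the following form of
Theorem~\ref{T1}.

\begin{theorem}[{\cite[Theorem~3]{He}}]\label{T3}
Let $B_1,\dots,B_t\in\mathbb{R}^{d\times d}$ have sum $B$. For
$p\in\mathbb{R}$ and $q\ge0$,
\[
\rho\Big(pB\otimes B+q\sum_{k=1}^tB_k\otimes B_k\Big)
\ge\Big(p+\frac qt\Big)\rho(B\otimes B).
\]
Equality holds if $B_1=\dots=B_t$ and $p+q/t\ge0$.
\end{theorem}

\begin{corollary}[{\cite[Proposition~2]{He}}]\label{C2}
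For $F$ in Eq.~\eqref{Fs}, let $\mu_{\max}=\sup\{\mu>0:\rho(F)<1\}$, and
let $\zeta$ be the largest entry of $S^TS$. Then
\[
\frac{2M}{(N+1)\zeta+1}\le\mu_{\max}\le\frac{2PM}{P+N+1}.
\]
The upper bound is attained when $\alpha_{l,k}=1/P$ for all $l,k$.
\end{corollary}
\noindent\emph{Proof:} Both statements are proved in Appendix~D.

\textbf{Remark 2}: The sign conditions in Theorem~\ref{T3} are implicit in
\cite{He}, where it is applied with $p,q\ge0$. The inequality can fail for
$q<0$: take $t=2$, $p=1$, $q=-1$ and the scalars $B_1=1$, $B_2=0$.

\section{Comparison with Earlier Proofs}

Write $\cB=\sum_kB_k\otimes B_k$, and let $\|\cdot\|$ be the Frobenius
norm. Each proof below, like ours, relates the spectral radius to the
growth of powers. They differ in how the two growth rates are compared.

\subsection{Proofs in the literature}

The proof in \cite{He} introduces a Gaussian recursion and vectorizes its
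covariance. It passes from mean-square convergence to convergence in the
mean, and then from $\rho(B_1)$ to $\rho(B_1\otimes B_1)$. This gives an
implication between two stability conditions, which a rescaling argument
turns into the inequality.

The route through \cite{BN} lets each $B_k$ act on symmetric matrices by
$X\mapsto B_kXB_k^T$. It constructs a monotone norm from the semidefinite
cone and its dual. It also checks that restricting to symmetric matrices
preserves the joint spectral radius.

The route through \cite{Pascoe} permutes the entries of $\cB^n$ to obtain a
Gram matrix, and compares the spectral and Frobenius norms of that matrix.
This gives a variational formula for $\rho(\cB)$, from which
Eq.~\eqref{main} follows. Our Eq.~\eqref{power} could also be deduced from
the Gram representation. Both \cite{BN} and \cite{Pascoe} prove more than
Eq.~\eqref{main}, and Appendix~A shows that their constructions can be
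omitted for this inequality.

\subsection{Short folklore proofs}

The shortest version of the cone argument that we know is the chain
\begin{align*}
\rho(B_1\otimes B_1)^n&=\rho(B_1)^{2n}\le\|B_1^n\|^2\le\sum_W\|W\|^2\\
&=\vect(I)^T\cB^n\vect(I)\le d\,\|\cB^n\|,
\end{align*}
followed by Gelfand's formula. Here $W$ runs over the $t^n$ products
$B_{k_1}\cdots B_{k_n}$. Besides the expansion of $\cB^n$, this uses the
spectrum of a Kronecker product, the vectorization identity, and a norm
estimate that depends on the dimension. These three steps are needed
because the comparison is made between $d\times d$ matrices and must then
be carried back to $\cB$. Eq.~\eqref{key} replaces all three, and it
improves the factor $d$ to the optimal value $1$. The saving is naturally
smaller here than for the proofs above.

Another short argument uses
$\tr\cB^n=\sum_W(\tr W)^2\ge(\tr B_1^n)^2$. It needs the formula
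$\rho(X)=\limsup_n|\tr X^n|^{1/n}$; see \cite{Xu} for trace formulas of
this kind. Proving that formula requires an additional argument to control
cancellation among eigenvalues of equal modulus. No such cancellation
arises for a norm.

\section{Conclusion}

The inequality behind the convergence analysis of D$l_0$-LMS holds because
Kronecker squares are closed under multiplication and have nonnegative
inner products. These two facts compare the norms of all powers, and hence
the spectral radii. The stability condition and the step size range then
follow by short calculations.

\appendices

\section{Proof of Theorem~\ref{T1}}

Let $\ip{X}{Y}=\sum_{i,j}X_{ij}Y_{ij}$ and $\|X\|^2=\ip{X}{X}$. We use
Gelfand's formula $\rho(X)=\lim_n\|X^n\|^{1/n}$, valid for every square
matrix \cite[Corollary~5.6.14]{HJ}.\footnote{For completeness: applying
$X^n$ to an eigenvector gives $\rho(X)^n\le\|X^n\|$. If $X$ has order $m$,
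its Jordan form gives $\|X^n\|=O(n^{m}\rho(X)^n)$ when $\rho(X)>0$, and
$X^m=0$ when $\rho(X)=0$.}

Put $K=B_1\otimes B_1$ and $\cB=\sum_kB_k\otimes B_k$. Since
$(X\otimes X)(Y\otimes Y)=XY\otimes XY$, multiplying out gives
\[
\cB^n=K^n+Z,\qquad Z=\sum_W W\otimes W,
\]
where $W$ runs over the products $B_{k_1}\cdots B_{k_n}$ with
$(k_1,\dots,k_n)\ne(1,\dots,1)$. For real $X$ and $Y$,
\[
\ip{X\otimes X}{Y\otimes Y}
=\sum_{i,j,r,s}X_{ij}X_{rs}Y_{ij}Y_{rs}=\ip{X}{Y}^2 .
\]
Hence $\ip{K^n}{Z}=\sum_W\ip{B_1^n}{W}^2\ge0$, and so
\begin{equation}\label{power}
\|\cB^n\|^2=\|K^n\|^2+2\ip{K^n}{Z}+\|Z\|^2\ge\|K^n\|^2 .
\end{equation}
Taking $2n$-th roots and letting $n\to\infty$ gives
$\rho(\cB)\ge\rho(K)$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{T2}}

Exchanging the two middle tensor factors is a permutation similarity that
does not depend on $k$. It takes $B_k\otimes I_N\otimes B_k\otimes I_N$ to
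$B_k\otimes B_k\otimes I_{N^2}$. The sum on the left is therefore similar
to $\cB\otimes I_{N^2}$, which has the same set of eigenvalues as $\cB$.
\hfill$\blacksquare$

\section{Proof of Corollary~\ref{C1}}

The first assertion follows from Eq.~\eqref{QF}. For the second we use the
standard Lyapunov construction, as in \cite[Section~4]{Pascoe}. Under
vectorization, the map $L(X)=\sum_{k=0}^PC_kXC_k^T$ has matrix $F$. Thus
$\Sigma=\sum_{n\ge0}L^n(I)$ converges. It satisfies $\Sigma\succeq I$ and
\[
L(\Sigma)=\Sigma-I\preceq\gamma^2\Sigma,\qquad
\gamma=\sqrt{1-1/\lambda_{\max}(\Sigma)}<1 .
\]

Fix $i$ and put $\Delta_l=(Mu_l(i)u_l(i)^T-I_N)/\sqrt{N+1}$. Then
\[
R(i)=C_0^T\otimes I_N-\sum_{l=1}^PC_l^T\otimes\Delta_l .
\]
By A1, the matrices $\Delta_l$ are symmetric, independent and centered. A
standard Gaussian vector $g\in\mathbb{R}^N$ satisfies
$E[gg^Tgg^T]=(N+2)I_N$, so $E[\Delta_l^2]=I_N$. Therefore
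\[
E[R(i)^T(\Sigma\otimes I_N)R(i)]=L(\Sigma)\otimes I_N
\preceq\gamma^2\,\Sigma\otimes I_N .
\]

On random vectors use the norm
$|h|_\Sigma=(E[h^T(\Sigma\otimes I_N)h])^{1/2}$. By A1, A2 and the bound on
$z_\delta$, the number $\kappa=\sup_i|f(i)|_\Sigma$ is finite. Since $R(i)$
is independent of $\tilde w(i)$, Eq.~\eqref{rec} gives
\[
|\tilde w(i+1)|_\Sigma\le\gamma\,|\tilde w(i)|_\Sigma+\kappa .
\]
Iterating, and using Jensen's inequality and $\Sigma\succeq I$, we obtain
\[
\|E[\tilde w(i)]\|\le\big(E\|\tilde w(i)\|^2\big)^{1/2}
\le\gamma^{i-1}|\tilde w(1)|_\Sigma+\frac{\kappa}{1-\gamma}.
\]
Both moments are therefore bounded. \hfill$\blacksquare$

\section{Proofs of Theorem~\ref{T3} and Corollary~\ref{C2}}

The matrices $E_k=B_k-B/t$ sum to zero. Hence
\begin{multline*}
pB\otimes B+q\sum_kB_k\otimes B_k\\
=\Big(p+\frac qt\Big)B\otimes B+q\sum_kE_k\otimes E_k .
\end{multline*}
If $p+q/t<0$, the inequality of Theorem~\ref{T3} is trivial. Otherwise
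apply Theorem~\ref{T1} to
$\sqrt{p+q/t}\,B,\sqrt q\,E_1,\dots,\sqrt q\,E_t$. If the $B_k$ are equal,
every $E_k$ vanishes, which gives the equality case. This proves
Theorem~\ref{T3}.

For Corollary~\ref{C2}, we first show that
\begin{equation}\label{sandwich}
a+b/P\le\rho(F)\le a+b\zeta .
\end{equation}
The matrix $A_2\otimes A_2$ is column stochastic, so its spectral radius is
$1$. The matrices $B_l=T_lA_2$ have sum $A_2$. Theorem~\ref{T3} with $p=a$
and $q=b$ thus gives the lower bound. The bracket in Eq.~\eqref{Fs} is
diagonal, with entries $a+b(S^TS)_{jk}\in[0,a+b\zeta]$. Hence $F$ is
nonnegative and its column sums are at most $a+b\zeta$, which gives the
upper bound.

For $c\ge0$ and $\mu>0$, the definitions of $a$ and $b$ give
\[
a+bc<1\iff\mu<\frac{2M}{(N+1)c+1}.
\]
Taking $c=\zeta$ and $c=1/P$ and using Eq.~\eqref{sandwich} yields the two
bounds on $\mu_{\max}$. If every $\alpha_{l,k}$ equals $1/P$, then
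$\zeta=1/P$ and the two bounds coincide. \hfill$\blacksquare$

\end{document}
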